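# Exact Bayes risk of sparse spatially clustered coefficient regression with many Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a sparse spatially clustered coefficient model, each relevant covariate has its own map of effects, while each location supplies only one response. The best attainable accuracy is determined for independent Gaussian covariate fields with short-range spatial dependence, Gaussian errors, and bounded maps drawn independently from an arbitrary prior. As the expected number $s$ of relevant covariates grows, the mutual information per location is given by a variational formula involving only the denoising of one map. No relation among $s$, the number of locations $n$ and the number of candidates $p\ge s$ is required. Outside a vanishing set of noise levels, the Bayes risk agrees with the denoising risk at all but a vanishing fraction of locations. If $n=O(s)$, posterior inclusion probabilities also have the same asymptotic law in the two problems. For maps of low complexity and non-negligible size, a sharp condition for almost exact variable selection follows when $p/s\to\infty$ and $n\asymp s\log(p/s)$.

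**Keywords:** Spatial variable selection; Varying coefficient regression; Bayes risk; Replica-symmetric formula

## 1. Introduction

Spatial surveys often record many covariates at each site. The analyst must decide which of them matter and where their effects change. With one response at each of $n$ locations, a standard model is
$$y_i=x_i^Tb_i+\sigma\epsilon_i,\qquad b_i\in\mathbb R^p,\quad i=1,\dots,n. \tag{1}$$
We call the $j$th column $B_j$ of $B=(b_1,\dots,b_n)^T$ the *map* of covariate $j$. All maps must be read from the same $n$ responses, so whatever remains unresolved in one map acts as noise for the others. This paper computes that interference.

Two lines of research bear on the problem. The first concerns clustered coefficients. Li and Sang (2019) fuse coefficients along a spanning tree, and Luo et al. (2021) place a prior on spanning tree partitions. Zhong et al. (2023) introduce the regularized spatially clustered coefficient (RSCC) method, which selects variables and learns a separate chain graph for each one. Their error bound is inversely proportional to a restricted strong convexity constant. Testing their Assumption 1 on a constant vector in one relevant column shows that this constant is $O(1/n)$ for standardized covariates, so the bound leaves the attainable accuracy open. Sharp or nearly sharp rates are known for a single map observed directly in noise (Hütter and Rigollet, 2016; Padilla et al., 2018; Fan and Guan, 2018). The design in (1) also occurs in snapshot compressive imaging, for which Jalali and Yuan (2019) give upper bounds based on compression.

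The second line concerns exact limits for regression with constant coefficients. Tanaka (2002) and Guo and Verdú (2005) predict that a dense random design decouples into scalar denoising problems. Their information formula is proved by Barbier et al. (2016) and Reeves and Pfister (2019). It is extended to some correlated designs by Barbier et al. (2018), and to slowly vanishing sparsity by Luneau et al. (2020). In these results each covariate carries a parameter of fixed dimension, as in the general overlap concentration theorem of Barbier (2021). In (1), each covariate carries $n$ parameters, each parameter enters only one response, and the interference is described by an $n\times n$ matrix.

We show that (1) nevertheless decouples. We assume independent Gaussian covariate fields with short-range spatial correlation $C$, Gaussian errors, and independent bounded maps with an arbitrary common prior. As the number of relevant covariates grows, each map behaves as though it were observed directly in Gaussian noise with precision $\sigma^{-2}C\circ J$. Here $\circ$ is the entrywise product, and $J$ minimizes an explicit function. We prove this for the mutual information at every noise level in a fixed range, and for the Bayes risk at most such levels. When $n$ is at most proportional to the number of relevant covariates, we also prove it, at most noise levels, for the likelihood ratios of an individual covariate. To our knowledge, these are the first exact formulas for the risk of this model under general priors. They describe the optimal procedure, and we make no claim that it can be computed quickly.

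The main new step is a concentration lemma that is uniform in $n$. Usual proofs obtain concentration of posterior overlaps from concentration of the free energy, whose fluctuations here can far exceed the contribution of one location. We instead supply a small amount of side information that lets the observer turn any block of covariates into exactly white noise. A block can then do no more harm than a small increase of the noise level, and the Efron–Stein inequality applies.

Section 2 defines the denoising problem and its effective precision. Section 3 states the results, and Section 4 discusses their limits. All proofs are in Appendix A.

## 2. Methodology

### 2.1. Random coefficient maps

Put $u=\sigma^{-2}$, and let $X_j\in\mathbb R^n$ hold the values of covariate $j$. Dividing (1) by $\sigma$ gives
$$Y=\sqrt u\,F+\epsilon,\qquad F=\sum_{j=1}^pX_j\circ B_j. \tag{2}$$
Let $\pi$ be a probability measure on $[-1,1]^n$, and let $1\le s\le p$. The maps are independent, with
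$$B_j=\begin{cases}0&\text{with probability }1-s/p,\\ \theta_j/\sqrt s,\quad\theta_j\sim\pi,&\text{with probability }s/p.\end{cases} \tag{3}$$
The factor $s^{-1/2}$ keeps the response variance bounded. For example, $\pi$ may draw a spanning tree partition, a Voronoi tessellation or a Potts configuration, and assign bounded values to its clusters. Different covariates then have different partitions, as in RSCC.

The Bayes risk at location $i$ is
$$e_i(u)=\mathbb E\|b_i-\mathbb E(b_i\mid X,Y)\|^2 .$$
No estimator has smaller average risk, however its graphs and weights are learned from the data.

### 2.2. Denoising one map

For an $n\times n$ matrix $R\succeq0$, consider the observation
$$V_j\mid B_j\sim N(R^{1/2}B_j,\mathbf I). \tag{4}$$
This amounts to seeing $B_j$ in Gaussian noise with precision $R$. Writing $I(\cdot\,;\cdot)$ for mutual information, define
$$\psi(R)=p\,I(B_1;V_1),\qquad E(R)=p\,\mathbb E\operatorname{Cov}(B_1\mid V_1).$$
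The function $\psi$ is concave, $\nabla\psi=E/2$, and all entries of $E(R)$ lie in $[-1,1]$.

### 2.3. The effective precision

Let $C$ be the spatial correlation matrix of a covariate. For $J\succ0$ put $D(J)=\frac12(\operatorname{tr}J-\log\det J-n)$, and define
$$\Psi(u)=\min_{J\succ0}\{\psi(u\,C\circ J)+D(J)\}. \tag{5}$$
A minimizer exists because $D$ is coercive. For any minimizer $J$, we call $R_*=u\,C\circ J$ an *effective precision*. The first-order condition is
$$J=(\mathbf I+uM_*)^{-1},\qquad M_*=C\circ E(R_*). \tag{6}$$
In particular, $J\preceq\mathbf I$.

When $C=\mathbf I$, condition (6) says that $R_*=\operatorname{diag}(\tau_i^{-2})$ with $\tau_i^2=\sigma^2+E_{ii}(R_*)$. The effective noise at a location is then the error variance plus the total unresolved variance of the maps there. If (6) has several solutions, (5) chooses among them.

## 3. Theorem

We first give the mutual information, then the Bayes risk, and then two results on variable selection. We use three assumptions.

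**Assumption 1.** The vectors $X_1,\dots,X_p$ are independent $N(0,C)$, where $C_{ii}=1$, $\max_i\sum_l|C_{il}|\le\kappa$ and $C\succeq\kappa^{-1}\mathbf I$.

**Assumption 2.** The maps follow (3) and are independent of $X$.

**Assumption 3.** The error $\epsilon\sim N(0,\mathbf I)$ is independent of $(X,B)$, and $0<u\le\bar u$.

Assumption 1 is an increasing-domain condition. It holds, for instance, for an exponential covariance of fixed range on a growing lattice. Assumption 2 does not restrict the number, size or shape of the clusters.

Limits are taken along an arbitrary sequence of models with $s\to\infty$ and with $\kappa,\bar u$ fixed. The quantities $n\ge1$, $p\ge s$, $C$ and $\pi$ may vary freely. A statement holds *for most $u$* if it holds uniformly outside a subset of $(0,\bar u]$ whose Lebesgue measure tends to zero.

**Theorem 1.** *Under Assumptions 1–3,*
$$\sup_{0<u\le\bar u}\frac1n\big|I(B;Y\mid X)-\Psi(u)\big|\to0 .$$

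For constant maps and $C=\mathbf I$, (5) reduces to the known formula for a dense Gaussian design. In general it is an optimization over $n\times n$ matrices, and $n$ may be arbitrarily large relative to $p$.

**Theorem 2.** *Under Assumptions 1–3, for most $u$ and uniformly over the effective precisions $R_*$,*
$$\frac1n\sum_{i=1}^n\big|e_i(u)-E_{ii}(R_*)\big|\to0 .$$

Thus the denoising problem gives both the total risk and its spatial distribution. Uniqueness of the minimizer is not assumed. The exceptional noise levels allow for jumps of the risk, which occur already with constant coefficients.

We next consider inference on one covariate. Let $\Lambda(\beta)$ be the likelihood ratio of $B_1=\beta$ against $B_1=0$, with the other maps integrated out. Let $r=Y-\sqrt u\sum_{j\ge2}X_j\circ\hat B_j$, where the $\hat B_j$ are posterior means computed as if $B_1=0$. Put $Z=\sqrt u\,X_1\circ r$. We say that two random vectors have the same asymptotic law if the bounded Lipschitz distance between their laws tends to zero.

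**Theorem 3.** *Suppose that Assumptions 1–3 hold and $n=O(s)$. Fix $k$. For most $u$, uniformly over $R_*$ and $\beta_0,\dots,\beta_k\in s^{-1/2}[-1,1]^n$, the following hold when $B_1=\beta_0$.*

*(i) $\log\Lambda(\beta_1)=\beta_1^TZ-\frac12\beta_1^TR_*\beta_1+o_P(1)$.*

*(ii) The vector $(\beta_1^TZ,\dots,\beta_k^TZ)$ has the same asymptotic law as if $Z\sim N(R_*\beta_0,R_*)$.*

*(iii) For every measurable set $\mathcal A$ of maps, $P(B_1\in\mathcal A\mid X,Y)$ has the same asymptotic law as $P(B_1\in\mathcal A\mid V_1)$ in (4) with $R=R_*$.*

Part (iii) covers the hypotheses that a covariate is relevant, that its effect varies over space, and that two given locations share a coefficient. When $s\asymp p$, it identifies the smallest expected fraction of selection errors. Part (ii) gives a Gaussian description of the uncertainty about a map.

Finally, consider the case of many more candidates than relevant covariates. Put $L=\log(p/s)$ and $\mathcal T=\{j:B_j\ne0\}$. Define
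$$\Delta(u)=\frac1n\sup_{\mathcal A}\Big\{sL\,\pi(\mathcal A)-\frac12\log\det(\mathbf I+u\,C\circ\Gamma_{\mathcal A})\Big\},\qquad\Gamma_{\mathcal A}=\int_{\mathcal A}\theta\theta^Td\pi .$$

**Corollary 1.** *Suppose that Assumptions 1–3 hold, $L\to\infty$ and $n\asymp sL$. Suppose that $\|\theta\|^2\ge cn$ on the support of $\pi$ for a fixed $c>0$. Suppose also that, for each $\delta>0$, this support is covered by $e^{o(L)}$ balls of radius $\delta\sqrt n$. Fix $u$.*

*(i) If $\Delta(u)\to0$, then at each fixed $u'\in(u,\bar u]$ we have $\sum_ie_i(u')=o(n)$, and some selector satisfies $\mathbb E|\hat{\mathcal T}\triangle\mathcal T|=o(s)$.*

*(ii) If some selector satisfies $\mathbb E|\hat{\mathcal T}\triangle\mathcal T|=o(s)$ at $u$, then $\Delta(u)\to0$.*

The covering condition holds on a square lattice when the cluster boundaries of each map have total length $O(\sqrt n)$. To see this, average over a bounded number of subsquares and round.

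For illustration, take $C=\mathbf I$. If the maps take values $\pm1$, the threshold is $n=2sL/\log(1+u)$. This is the constant-coefficient threshold of Reeves, Xu and Zadik (2019), so the unknown partitions cost nothing to first order. Now let each map equal $\pm1$ on a fraction $a$ of the domain and zero elsewhere. The threshold is $2sL/\{a\log(1+u)\}$ if all covariates act in the same region. It falls to $2sL/\log(1+au)$ if they are spread evenly over $1/a$ disjoint regions. Related conditions over subsets of constant coefficients appear in Scarlett and Cevher (2017) and Luneau et al. (2020).

## 4. Discussion

Under Assumptions 1–3, regression with many covariate-specific maps reduces to denoising one map at a self-consistent noise level. This gives an exact benchmark for regularized and Bayesian clustered coefficient methods.

The results have three main limits. First, the errors are additive and of order $o(1)$ per location, so they give no rate when the risk itself vanishes. Second, the covariates are mutually independent and have short-range dependence. The simulations of Zhong et al. (2023) use correlated covariates on a fixed domain, and the corresponding infill limit is not covered. Third, the prior is known and computation is unrestricted. It would be useful to learn when iterating fast chain or tree smoothers attains the risk in Theorem 2.

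## Appendix A. Proofs

### A.1. Preliminaries

We augment (2) by conditionally independent observations $V=(V_1,\dots,V_p)$ from (4). Estimates are uniform over $0\le u\le\bar u+1$, $0\preceq R\preceq(\bar u+1)\mathbf I$ and location indices, unless stated otherwise. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms.

On symmetric matrices, the map $A\mapsto C\circ A$ is self-adjoint, preserves the order $\preceq$ and fixes $\mathbf I$. It satisfies $\|C\circ A\|\le\kappa\max_{i,l}|A_{il}|$. We also use the *energy bound*: an observation $N(\mu,\mathbf I)$ carries at most $\frac12\mathbb E\|\mu-\mu_0\|^2$ information about $\mu$, for any known $\mu_0$.

**Lemma 1** (Reeves, Pfister and Dytso, 2018; see also Reeves, Mayya and Volfovsky, 2019, Section 2.4). *Let $W$ be a bounded random vector and $V\mid W\sim N(G^{1/2}W,\mathbf I)$. As a function of $G\succeq0$, $I(W;V)$ has gradient $\frac12\mathbb E\operatorname{Cov}(W\mid V)$ and Hessian $-\frac12\mathbb E\{\operatorname{Cov}(W\mid V)\otimes\operatorname{Cov}(W\mid V)\}$. It is concave, and its gradient is nonincreasing in the order $\preceq$.*

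Given $X$, the pair $(Y,V)$ is equivalent to such an observation of $\operatorname{vec}(B)$, with $G=u\tilde X^T\tilde X+\mathbf I_p\otimes R$ and $\tilde X=[\operatorname{diag}(X_1),\dots,\operatorname{diag}(X_p)]$. The mutual information is therefore jointly concave in $(u,R)$. This remains true conditionally on side information about $B$.

### A.2. Side information

Fix an integer $N$. Split the covariates into $N$ blocks whose sizes $t_a$ differ by at most one, so that $t_a\le2p/N$ for large $s$. Let $\Omega$ be the event that each block has at most $4s/N$ nonzero maps. By Chebyshev's inequality, $P(\Omega)\to1$.

The side information $S$ consists of $1_\Omega$ and two items for each block $a$, generated with independent randomness.

* **Pins.** Draw $k_a$ uniformly from $\{0,\dots,\lceil t_a/\sqrt s\rceil-1\}$. Draw $k_a$ indices from the block, uniformly with replacement, and reveal these indices and their maps.
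* **Compensator.** Let $K_a=C\circ\sum_{j\in a}B_jB_j^T$ and $\gamma=8\kappa/N$. On $\Omega$ we have $\|K_a\|\le\gamma/2$, and we reveal $\zeta_a\sim N(0,\gamma\mathbf I-K_a)$. Off $\Omega$, set $\zeta_a=0$.

Given $B$, the contribution $F_a=\sum_{j\in a}X_j\circ B_j$ of the block is $N(0,K_a)$. Hence, on $\Omega$,
$$F_a+\zeta_a\mid B\sim N(0,\gamma\mathbf I). \tag{A.1}$$

The *enriched model* has law $P(\cdot\mid\Omega)$ and data $(X,Y,V,S)$. In it the blocks are independent, $\|b_i\|^2\le4$, and each block contributes at most $4/N$ to $\|b_i\|^2$. Let $\mathcal I(u,R)=I(B;Y,V\mid X,S)$ in this model.

**Lemma 2.** *In the original model, $I(S;Y,V\mid X)=o(n)$ and $I(B;Y,V\mid X)=\mathcal I(u,R)+o(n)$. In particular, $\mathcal I(0,R)=\psi(R)+o(n)$.*

*Proof.* Apply the chain rule to the pins, $1_\Omega$ and the compensators, in this order.

The maps are independent, so conditioning on the unpinned maps can only increase the information about the pinned ones. At most $p/\sqrt s$ maps are pinned, and $\mathbb E\|B_j\|^2\le n/p$. By the energy bound, the pins contribute $O(n/\sqrt s)$. The entropy of $1_\Omega$ is $o(1)$.

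By data processing, the compensators contribute at most
$$\sum_a\mathbb E\Big[1_\Omega\operatorname{KL}\big\{N(0,\gamma\mathbf I-K_a)\,\|\,N(0,\gamma\mathbf I-\mathbb EK_a)\big\}\Big]\le\frac2{\gamma^2}\sum_a\mathbb E\|K_a-\mathbb EK_a\|_F^2\le\frac{2n\kappa}{\gamma^2s}.$$
The first inequality holds because both covariances lie between $\gamma\mathbf I/2$ and $\gamma\mathbf I$, and $x-1-\log x\le(x-1)^2$ for $x\ge1/2$. The second uses $\operatorname{Var}(B_{ij}B_{lj})\le1/(ps)$. This proves the first claim.

Now $I(B;Y,V\mid X)=I(S;Y,V\mid X)+I(B;Y,V\mid X,S)$. The last term equals $P(\Omega)\mathcal I+O(\mathbb E[\|B\|_F^21_{\Omega^c}])$. Since $\mathcal I=O(n)$ and $\mathbb E\|B\|_F^4\le2n^2$, the second claim follows. ∎

### A.3. Concentration uniformly in the number of locations

Sections A.3–A.5 concern the enriched model. Let $g=(b_i\pm b_l)/2\in\mathbb R^p$, possibly restricted to a union of blocks. For data $\mathcal D$, put $\varphi(\mathcal D)=\|\mathbb E(g\mid\mathcal D)\|^2\in[0,4]$. The next lemma is the pinning argument of Montanari (2008), in the variance form of Raghavendra and Tan (2012).

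**Lemma 3.** *Suppose that $\mathcal D$ consists of the pins of the blocks occurring in $g$, together with other data generated independently of these pins given $B$. Then, uniformly in $\mathcal D$ and in $\mathcal D'\supset\mathcal D$,*
$$\mathbb E\|\operatorname{Cov}(g\mid\mathcal D)\|=o(1),\qquad\mathbb E\{\varphi(\mathcal D)-\varphi(\mathcal D')\}_+=o(1).$$

*Proof.* Fix a block $a$. Let $\Sigma_k$ be the conditional covariance of its part of $g$, given $k$ pins from this block and the remaining data. Every coordinate has conditional variance at most $1/s$. Linear prediction from one further uniformly chosen coordinate therefore gives
$$\mathbb E\operatorname{tr}\Sigma_k-\mathbb E\operatorname{tr}\Sigma_{k+1}\ge(s/t_a)\,\mathbb E\|\Sigma_k\|_F^2 .$$
Summing over $k<\lceil t_a/\sqrt s\rceil$ yields $\mathbb E\|\Sigma_{k_a}\|_F^2\le4/(N\sqrt s)$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. This proves the first claim.

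Let $m$ and $m'$ be the conditional means of $g$ given $\mathcal D$ and $\mathcal D'$. Then $\|m'\|^2-\|m\|^2\ge2m^T(m'-m)$, and
$$\mathbb E\{m^T(m'-m)\}^2\le\mathbb E\{m^T(g-m)\}^2\le4\,\mathbb E\|\operatorname{Cov}(g\mid\mathcal D)\|.$$
This proves the second claim. ∎

In particular,
$$\mathbb E|\varphi(\mathcal D')-\varphi(\mathcal D)|\le\mathbb E\varphi(\mathcal D')-\mathbb E\varphi(\mathcal D)+o(1). \tag{A.2}$$

**Lemma 4.** *Let $\varphi=\varphi(X,Y,V,S)$. There are constants $\delta_N\to0$ such that, for fixed $N$ and uniformly in $R,i,l$,*
$$\int_0^{\bar u+1}\mathbb E|\varphi-\mathbb E\varphi|\,du\le\delta_N+o(1).$$

*Proof.* Rescale the response to $F+\sqrt v\,\epsilon$, with $v=1/u$. Since $\varphi$ is bounded, it suffices to obtain the bound $O(N^{-1/4})+o(1)$ on each compact interval of $v$ in $(0,\infty)$. The constant may depend on the interval. We write $\approx$ and $\lesssim$ for relations that hold up to an error of $L^1(dP\,dv)$ norm $o(1)$ on such intervals.

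Let $\omega_a$ collect the columns of $B,X,V$ in block $a$ and the side information of that block. The $\omega_a$ are independent. Put $\bar\varphi(v)=\mathbb E\{\varphi(v)\mid\omega_1,\dots,\omega_N\}$ and $f(v)=\mathbb E\varphi(v)$. The function $f$ is nonincreasing, with values in $[0,4]$.

*Step 1: averaging over the error.* We use the rotation argument of Kindler and O'Donnell (2012). Fix $k\ge2$, and let $c_k=\cos\{\pi/(2k)\}$, where $\pi$ denotes the usual constant. Two standard Gaussian vectors with correlation $c_k$ have a common component of variance $c_k$. The two resulting responses are therefore degradations of one response with noise variance $c_kv$. By (A.2), their values of $\varphi$ are at $L^1$ distance at most $2\{f(c_kv)-f(v)\}+o(1)$.

Rotating $\epsilon$ into an independent copy takes $k$ such steps. Hence
$$\mathbb E|\varphi(v)-\bar\varphi(v)|\le2k\{f(c_kv)-f(v)\}+k\,o(1).$$
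Moreover, $\int_0^\infty\{f(c_kv)-f(v)\}\,dv/v\le4\log(1/c_k)=O(k^{-2})$. Letting $k$ grow slowly gives $\varphi\approx\bar\varphi$.

*Step 2: the influence of one block.* Define $\varphi_a$ and $\bar\varphi_a$ in the model from which block $a$ has been deleted. Step 1 applies to this model too, and $\bar\varphi_a$ does not depend on $\omega_a$.

Revealing $\omega_a$ reduces inference about the other blocks to the deleted model. Block $a$ contributes at most $4/N$ to $\varphi$. Lemma 3 thus gives $\varphi(v)\lesssim\varphi_a(v)+4/N$.

In the other direction, add $\zeta_a$ to the response and then discard all data of block $a$, including its covariates. By (A.1), the result is exactly a copy of the deleted model with noise variance $v+\gamma$, with the same $\omega_{a'}$ for $a'\ne a$. It is a function of the full data. Lemma 3 and Step 1 now give
$$\bar\varphi_a(v+\gamma)\lesssim\bar\varphi(v)\lesssim\bar\varphi_a(v)+4/N. \tag{A.3}$$

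*Step 3: smoothing over the noise level.* For $0<h\le1$, let $G(v)$ and $G_a(v)$ be the averages of $\bar\varphi$ and $\bar\varphi_a$ over $[v,v+h]$. Shifting this interval by $\gamma$ changes $G_a$ by at most $4\gamma/h$. By (A.3) and boundedness,
$$\mathbb E\{G(v)-G_a(v)\}^2\le2(4\gamma/h+4/N)^2+o(1).$$
The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives
$$\operatorname{Var}G(v)\le\sum_a\mathbb E\{G(v)-G_a(v)\}^2=O(N^{-1}h^{-2})+o(1).$$
By (A.2), $\mathbb E|\bar\varphi(v)-G(v)|\le f(v)-f(v+h)+o(1)$, and the integral of the right side is at most $4h+o(1)$. Take $h=N^{-1/4}$ and use Step 1. ∎

From now on, $N\to\infty$ so slowly that $P(\Omega)\to1$, Lemmas 2 and 3 remain valid, and the bound in Lemma 4 is $o(1)$.

### A.4. A differential identity

Let $B'$ be a posterior draw, conditionally independent of $B$ given the data. Write $\langle\cdot\rangle$ for the average over $B'$. Put
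$$m=\langle B'\rangle,\qquad\epsilon'=Y-\sqrt u\sum_jX_j\circ B_j',\qquad\tilde r=\langle\epsilon'\rangle .$$
The rows of $B'$ and $m$ are $b_i'$ and $m_i$. Since $B$ and $B'$ are exchangeable given the data, $\epsilon'\sim N(0,\mathbf I)$. Define
$$\tilde E=\sum_j\mathbb E\operatorname{Cov}(B_j\mid X,Y,V,S),\qquad M=C\circ\tilde E,\qquad q_u(M)=\tfrac12\operatorname{tr}\{M(\mathbf I+uM)^{-1}\}.$$
Then $0\preceq M\preceq4\kappa\mathbf I$. By Lemma 1, $\nabla_R\mathcal I=\tilde E/2$ and $\partial_u\mathcal I=\mathbb E\|\epsilon-\tilde r\|^2/(2u)\in[0,2n]$.

**Lemma 5.** *There is $\eta(u,R)\ge0$ with $\sup_R\int_0^{\bar u+1}\eta\,du=o(n)$ such that*
$$|\partial_u\mathcal I-q_u(M)|\le\eta. \tag{A.4}$$
*Moreover, let $T$ be deterministic with $\|T\|\le1$. Let $w=w(X,B,\epsilon,V,S)$ satisfy $|w|\le1$ and be smooth in $X$ with polynomially bounded gradient. Then*
$$\big|\mathbb E[w\,\epsilon^TT\{Y-(\mathbf I+uM)\tilde r\}]\big|\le\sqrt3\,u\eta+2\kappa\sqrt u\,\mathbb E(\|\epsilon\|\,\|\nabla_Xw\|_F). \tag{A.5}$$

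*Proof.* Define
$$Q_{il}=(b_i'-m_i)^T(b_l'-b_l)=b_i'^Tb_l'-m_i^Tm_l-m_i^T(b_l'-m_l)-(b_i'-m_i)^Tb_l .$$
The last two terms are $o(1)$ in $L^2$ by Lemma 3. The first has variance at most $1/\{sP(\Omega)\}$. The second concentrates, on average over $u$, by Lemma 4 and polarization. Also $\mathbb E(b_i'^Tb_l'-m_i^Tm_l)=\tilde E_{il}$. All terms are bounded, so
$$\eta=\sum_{i,l}|C_{il}|\,\|Q_{il}-\tilde E_{il}\|_{L^2}$$
satisfies the stated integral bound.

With $(B,\epsilon,V,S)$ fixed, the derivative in $X_{lj}$ of the log-likelihood $-\|\epsilon'\|^2/2$ of $B'$ is $H_{lj}=\sqrt u\,\epsilon_l'(B_{lj}'-B_{lj})$. Therefore
$$\sum_j\frac{\partial m_{ij}}{\partial X_{lj}}=\sum_j\langle(B'_{ij}-m_{ij})H_{lj}\rangle=\sqrt u\,\langle Q_{il}\epsilon_l'\rangle .$$
Since $(Y-\tilde r)_i=\sqrt u\sum_jX_{ij}m_{ij}$, Gaussian integration by parts gives
$$\mathbb E[w\,\epsilon^TT(Y-\tilde r)]=u\,\mathbb E[w\,\epsilon^TT(C\circ Q)\epsilon']+\sqrt u\sum_{i,l,j}C_{il}\,\mathbb E\Big[(T^T\epsilon)_im_{ij}\frac{\partial w}{\partial X_{lj}}\Big].$$
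The variables $(T^T\epsilon)_i$ and $\epsilon'_l$ have fourth moments at most 3. By Hölder's inequality, replacing $Q$ by $\tilde E$ costs at most $\sqrt3u\eta$. The last sum is bounded by Cauchy–Schwarz, using $\|C\|\le\kappa$ and $\|m_i\|\le2$. This proves (A.5).

For (A.4), take $w=1$ and $T=(\mathbf I+uM)^{-1}$. Then $\mathbb E\epsilon^TTY=\operatorname{tr}T=n-2uq_u(M)$, while $\mathbb E\epsilon^T\tilde r=n-2u\,\partial_u\mathcal I$. ∎

### A.5. Proof of Theorem 1

We integrate (A.4) by interpolation, in the spirit of Barbier and Macris (2019). The use of concavity in the lower bound is related to the selection principle of Chen et al. (2022).

For $M\succeq0$, symmetric $A$ and $t>0$, completing the square gives
$$q_t(M)\le\tfrac12\operatorname{tr}(MA^2)+\frac{\|\mathbf I-A\|_F^2}{2t},\quad\text{with equality at }A=(\mathbf I+tM)^{-1}. \tag{A.6}$$

*Upper bound.* We show that, uniformly in $u\le\bar u$, $0\prec J\preceq\mathbf I$ and $0\preceq R_0\preceq\mathbf I$,
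$$\mathcal I(u,R_0)\le\psi(R_0+u\,C\circ J)+D(J)+o(n). \tag{A.7}$$
Let $M_0=(J^{-1}-\mathbf I)/u$ and $A_t=(\mathbf I+tM_0)^{-1}$. Diagonalizing $M_0$ shows that
$$\int_0^uA_t^2\,dt=uJ,\qquad\int_0^u\frac{\|\mathbf I-A_t\|_F^2}{2t}\,dt=D(J).$$
Put $R(t)=R_0+C\circ\int_t^uA_v^2\,dv$. Since $q_t$ decreases in $t$, (A.4) and (A.6) give, for $0\le\tau\le1$,
$$\frac d{dt}\mathcal I(t+\tau,R(t))=\partial_u\mathcal I-\tfrac12\operatorname{tr}(MA_t^2)\le\frac{\|\mathbf I-A_t\|_F^2}{2t}+\eta(t+\tau,R(t)).$$
Integrate over $t\in[0,u]$, and average over $\tau\in[0,\delta]$. The term $\eta$ contributes $o(n)/\delta$. Removing $\tau$ at the endpoints costs $O(n\delta)$. Letting $\delta\to0$ slowly and using Lemma 2 proves (A.7).

*Lower bound.* Fix an integer $\ell$, and put $t_k=ku/\ell$ and $R^{(\ell)}=0$. For $k=\ell,\dots,1$, choose $t_k'\in[t_k,t_k+\ell^{-2}]$ with $\eta(t_k',R^{(k)})\le\ell^2o(n)$. Let $M_k=M(t_k',R^{(k)})$, and set
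$$A_t=(\mathbf I+tM_k)^{-1}\ \text{ for }t\in(t_{k-1},t_k],\qquad R^{(k-1)}=R^{(k)}+C\circ\int_{t_{k-1}}^{t_k}A_t^2\,dt .$$
The concave function $\mathcal I$ lies below its tangent plane at $(t_k',R^{(k)})$. We also have (A.4), $0\le\partial_u\mathcal I\le2n$ and $|\partial_tq_t(M_k)|=O(n)$. Thus, for fixed $\ell$,
$$\mathcal I(t_{k-1},R^{(k-1)})\le\mathcal I(t_k,R^{(k)})-\int_{t_{k-1}}^{t_k}\big\{q_t(M_k)-\tfrac12\operatorname{tr}(M_kA_t^2)\big\}dt+O(n/\ell^2)+o(n).$$
Sum over $k$, and use the equality case of (A.6). With $J=u^{-1}\int_0^uA_t^2\,dt$, we obtain
$$\mathcal I(u,0)\ge\psi(u\,C\circ J)+\int_0^u\frac{\|\mathbf I-A_t\|_F^2}{2t}\,dt-O(n/\ell)-o(n).$$
Here $0\prec J\preceq\mathbf I$. Apply (A.6) to $M_0=(J^{-1}-\mathbf I)/u$. The last integral is at least
$$\int_0^u\big\{q_t(M_0)-\tfrac12\operatorname{tr}(M_0A_t^2)\big\}dt=-\tfrac12\log\det J-\tfrac12\operatorname{tr}(\mathbf I-J)=D(J).$$
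Since $\ell$ is arbitrary,
$$\mathcal I(u,0)\ge\Psi(u)-o(n). \tag{A.8}$$
Theorem 1 follows from (A.7), (A.8), (6) and Lemma 2. ∎

### A.6. Proof of Theorem 2

*Step 1: the enriched model.* Write $M=M(u,0)$, and let $J$ be any minimizer of (5). We show that
$$\|M-M_*\|_*=o(n)\quad\text{for most }u, \tag{A.9}$$
with an exceptional set that does not depend on $J$. By (A.6), for $M_1,M_2\succeq0$,
$$q_u(M_2)\le q_u(M_1)+\tfrac12\operatorname{tr}\{(\mathbf I+uM_1)^{-2}(M_2-M_1)\}. \tag{A.10}$$
If $\|M_1\|\le4\kappa$, the matrix $(\mathbf I+uM_1)^{-2}$ lies between $(1+4\kappa\bar u)^{-2}\mathbf I$ and $\mathbf I$.

For $0<\lambda\le1$, let $M_\lambda=M(u,\lambda\mathbf I)$, so that $M_\lambda\preceq M$. Let $\Pi$ project onto the positive eigenspace of $M_\lambda-M_*$, and put $R_0=\lambda\,C\circ\Pi\preceq\lambda\mathbf I$. Lemma 1, (A.7) and (A.8) give
$$\tfrac\lambda2\operatorname{tr}(\Pi M_\lambda)\le\mathcal I(u,R_0)-\mathcal I(u,0)\le\psi(R_*+R_0)-\psi(R_*)+o(n)\le\tfrac\lambda2\operatorname{tr}(\Pi M_*)+o(n).$$
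If $\lambda\to0$ slowly, it follows that $\operatorname{tr}(M_\lambda-M_*)_+=o(n)$. Next, by (A.4) and $\mathcal I(\bar u,0)\le\mathcal I(\bar u,\lambda\mathbf I)$,
$$\int_0^{\bar u}\{q_u(M)-q_u(M_\lambda)\}\,du\le\mathcal I(0,\lambda\mathbf I)+o(n)=o(n).$$
By (A.10), the integrand is at least a constant times $\operatorname{tr}(M-M_\lambda)$. Hence $\operatorname{tr}(M-M_*)_+=o(n)$ for most $u$.

For the negative part, let $0<h<u$. Use (A.8) at $u$, (A.7) at $u-h$, concavity and (6) to get
$$h\,\partial_u\mathcal I(u-h,0)\ge\psi(u\,C\circ J)-\psi((u-h)\,C\circ J)-o(n)\ge h\,q_u(M_*)-o(n). \tag{A.11}$$
The nonnegative function $\partial_u\mathcal I(u-h,0)-\partial_u\mathcal I(u,0)$ has integral at most $2nh$. Let $h\to0$ slowly and apply (A.4). This gives $q_u(M_*)\le q_u(M)+o(n)$ for most $u$. Now (A.10), with $M_1=M_*$ and $M_2=M$, bounds $\operatorname{tr}(M-M_*)_-$ by $O(\operatorname{tr}(M-M_*)_+)+o(n)$. This proves (A.9).

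Since $C_{ii}=1$, (A.9) implies $\sum_i|\tilde E_{ii}-E_{ii}(R_*)|=o(n)$ for most $u$.

*Step 2: removing the side information.* Return to the original law, with $R=0$. Let $r=\mathbb E(\epsilon\mid X,Y)$ and $r^S=\mathbb E(\epsilon\mid X,Y,S)$. By Lemma 1, the derivative of $I(S;Y\mid X)=I(B;Y\mid X)-I(B;Y\mid X,S)$ in $u$ is $\mathbb E\|r^S-r\|^2/(2u)$. Lemma 2 therefore gives
$$\int_0^{\bar u}\mathbb E\|r^S-r\|^2du=o(n). \tag{A.12}$$
The risks $e_i$ and $\tilde E_{ii}$ are bounded. It thus suffices to show that $e_i-\tilde E_{ii}\to0$ along any sequence of pairs $(u,i)$ with $u$ bounded away from zero and $\mathbb E(r_i^S-r_i)^2\to0$.

Let $\mathcal G=(X,Y_{-i})$ and $\mathcal G^S=(X,Y_{-i},S)$, where $Y_{-i}$ omits location $i$. Let $f,f^S$ be the corresponding conditional densities of $Y_i$, and let $\mu,\mu^S$ be the conditional means of $b_i$. Both densities are Gaussian convolutions, so $r_i=-(\log f)'(Y_i)$ and $r^S_i=-(\log f^S)'(Y_i)$. Hence
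$$\mathbb E\int f^S\,\{(\log(f^S/f))'\}^2\to0 .$$

Fix a large $\tau$, and let $\phi$ be the standard normal density. By Markov's inequality, two properties hold outside an event of probability $O(1/\tau)$. Both densities give mass at least $1-1/\tau$ to $[-\tau,\tau]$. Also $P(\sqrt u|F_i|\le\tau\mid\mathcal G^S)\ge1/2$, so that $f^S\ge\phi(2\tau)/2$ on $[-\tau,\tau]$.

When both hold, Cauchy–Schwarz shows that the oscillation of $\log(f^S/f)$ on $[-\tau,\tau]$ is $o_P(1)$. Consequently $\int|f^S-f|\le O(1/\tau)+o_P(1)$. As $\tau$ is arbitrary, $\int|f^S-f|=o_P(1)$. Both densities have second moments $O_P(1)$, so the difference of their means satisfies
$$\sqrt u\,x_i^T(\mu^S-\mu)=o_P(1).$$

Given the other rows of $X$, the row $x_i$ is Gaussian with covariance $\nu\mathbf I_p$, where $\nu=1/(C^{-1})_{ii}\ge1/\kappa$. Its innovation is independent of the other rows and of $(B,\epsilon,S)$, and hence of $(\mu,\mu^S)$. It follows that $\|\mu^S-\mu\|=o_P(1)$.

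Let $m_i^S=\mathbb E(b_i\mid X,Y,S)$. Bayes' formula and $\phi\le1$ give
$$\|m_i^S-\mu^S\|\le\|\operatorname{Cov}(b_i\mid\mathcal G^S)\|^{1/2}/f^S(Y_i).$$
The numerator is $o_P(1)$ by Lemma 3. Also $1/f^S(Y_i)=O_P(1)$, because $P\{f^S(Y_i)\le\delta\}\le2\tau\delta+P(|Y_i|>\tau)$.

Thus $\|m_i^S-\mu\|\to0$ in probability. The convergence also holds in $L^2$, since $\mathbb E\|b_i\|^4\le2$. Therefore
$$\mathbb E\|b_i-m_i^S\|^2\le e_i\le\mathbb E\|b_i-\mu\|^2=\mathbb E\|b_i-m_i^S\|^2+o(1).$$
Finally, $\mathbb E\|b_i-m_i^S\|^2=\tilde E_{ii}+o(1)$ because $P(\Omega)\to1$. ∎

### A.7. Proof of Theorem 3

This is a cavity argument (see Talagrand, 2011). First let $B_1=0$. Then $X_1$ is independent of the remaining data, which follow the model with $p-1$ covariates. Its function $\psi$ differs from ours by the factor $1-1/p$, hence by $o(n)$. So (A.7) and (A.8) hold for it with our $\psi$, and consequently so does (A.9).

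By the Hessian formula of Lemma 1, $\int_0^{\bar u}\mathbb E\|\operatorname{Cov}(\epsilon\mid\text{data})\|_F^2\,du=O(n)$ in both the original and the enriched model. We restrict attention to those $u$ at which both integrands are at most $s^{3/2}$, (A.9) holds, $\eta(u,0)=o(n)$ and $\mathbb E\|r^S-r\|^2=o(n)$. These conditions hold for most $u$.

*Step 1: quadratic forms of residuals.* Let $K$ be deterministic with $\|K\|\le\kappa/s$. In either model, let $\xi'$ be a posterior draw of $\epsilon$ minus its posterior mean. Suppose that a vector $a$ is conditionally independent of $\xi'$ given the data, and that $\mathbb E\|a\|^2=O(s)$. Then
$$\mathbb E|a^TK\xi'|\le\frac\kappa s\,\mathbb E\big(\|a\|\,\|\operatorname{Cov}(\epsilon\mid\text{data})\|^{1/2}\big)=O(s^{-1/8}). \tag{A.13}$$

In the enriched model, put $W=\epsilon^TK\tilde r-\operatorname{tr}\{K(\mathbf I+uM)^{-1}\}$ and $w=\tanh W$. With $H$ as in the proof of Lemma 5,
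$$\frac{\partial W}{\partial X_{lj}}=\sqrt u\,(K^T\epsilon)_l(B_{lj}-m_{lj})+\langle(\epsilon^TK\xi')H_{lj}\rangle .$$
It follows that $\|\nabla_Xw\|_F\le4\sqrt u\,\{\|K^T\epsilon\|+\langle|\epsilon^TK\xi'|\,\|\epsilon'\|\rangle\}$. The variable $\epsilon^TK\xi'$ has bounded moments of every order, so (A.13) makes it $o(1)$ in $L^2$. Hence $\mathbb E(\|\epsilon\|\,\|\nabla_Xw\|_F)=o(s)$.

Apply (A.5) with $T=(s/\kappa)K(\mathbf I+uM)^{-1}$. Since $\epsilon^TTY=\operatorname{tr}T+O(\sqrt n)$ in $L^2$, we obtain $\mathbb E(W\tanh W)=o(1)$. Thus $W=o_P(1)$.

By (A.9), $\|(\mathbf I+uM)^{-1}-J\|_*=o(n)$. Also $\tilde r=r^S$ on $\Omega$. In the original model, therefore, $\epsilon^TKr=\operatorname{tr}(KJ)+o_P(1)$. Put $\xi=\epsilon-r$. Using (A.13) and $\epsilon^TK\epsilon=\operatorname{tr}K+o_P(1)$, we get
$$r^TKr=\operatorname{tr}(KJ)+o_P(1),\qquad\xi^TK\xi=\operatorname{tr}\{K(\mathbf I-J)\}+o_P(1),\qquad\xi^TK\xi'=o_P(1). \tag{A.14}$$

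*Step 2: the likelihood ratio.* Let $K=\operatorname{diag}(\beta)\,C\operatorname{diag}(\beta)$, so that $\|K\|\le\kappa/s$. Let $\langle\cdot\rangle$ now denote the posterior average under $B_1=0$ without side information. Then
$$\Lambda(\beta)=\exp\big(\beta^TZ-\tfrac u2\|X_1\circ\beta\|^2\big)\,\Theta,\qquad\Theta=\big\langle\exp\{\sqrt u\,\xi'^T(X_1\circ\beta)\}\big\rangle .$$
Integrating over $X_1$ gives
$$\mathbb E\Theta=\mathbb E\exp(\tfrac u2\xi^TK\xi),\qquad\mathbb E\Theta^2=\mathbb E\exp\{\tfrac u2(\xi+\xi')^TK(\xi+\xi')\}.$$
These exponentials are uniformly integrable. Indeed, for each fixed $c$, Jensen's inequality gives $\mathbb Ee^{c\|\xi\|^2/s}\le\mathbb Ee^{4c\|\epsilon\|^2/s}=O(1)$. By (A.14), $\Theta-\exp[\frac u2\operatorname{tr}\{K(\mathbf I-J)\}]\to0$ in $L^2$. We also have $\|X_1\circ\beta\|^2=\operatorname{tr}K+o_P(1)$ and $u\operatorname{tr}(KJ)=\beta^TR_*\beta$. This proves (i) for $\beta_0=0$.

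Given $r$, the variables $\beta_a^TZ$ are jointly Gaussian with mean zero. By (A.14), their covariances are
$$u\,r^T\operatorname{diag}(\beta_a)\,C\operatorname{diag}(\beta_b)\,r=\beta_a^TR_*\beta_b+o_P(1).$$
This proves (ii) for $\beta_0=0$. For general $\beta_0$, pass to subsequences on which the bounded numbers $\beta_a^TR_*\beta_b$, $0\le a,b\le k$, converge. Le Cam's first and third lemmas (van der Vaart, 1998, Chapter 6) then give (i) and (ii).

*Step 3: posterior probabilities.* Under $B_1=0$, Jensen's inequality gives $\mathbb E\Lambda(\beta)^2\le\mathbb Ee^{u\|X_1\circ\beta\|^2}=O(1)$. The likelihood ratios in (4) also have bounded second moments. In either experiment, a mixture $\int\Lambda\,d\nu$ is therefore approximated by an average over $k$ independent draws from $\nu$. The error is $O(k^{-1/2})$ in $L^2$ under $B_1=0$, and hence in $L^1$ under $B_1=\beta_0$.

By (i) and (ii), any two such mixtures have the same asymptotic joint law in the two experiments. In (4) they are bounded away from zero in probability, since $\int\Lambda\,d\nu\ge\exp\int\log\Lambda\,d\nu$. Take the two measures $\nu$ to be the prior conditioned on $\mathcal A$ and on its complement; the claim is trivial if either set is null. Bayes' formula gives (iii). ∎

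### A.8. Proof of Corollary 1

We first show that, uniformly over bounded $R$,
$$\psi(R)=\int\min\{sL,\tfrac12\theta^TR\theta\}\,d\pi+o(n). \tag{A.15}$$

For the upper bound, call $\theta$ *strong* if $\theta^TR\theta/2>sL$, and let $a$ be the $\pi$-measure of the strong maps. If $B_1$ is nonzero and strong, reveal a ball of the $\delta\sqrt n$-cover that contains $\theta_1$. Otherwise reveal a blank. The entropy of this message is at most $(s/p)\{aL+o(L)\}$. By the energy bound, the remaining information is at most
$$\frac1p\Big\{\frac12\int_{\text{not strong}}\theta^TR\theta\,d\pi+O(\delta^2n)\Big\}.$$
Multiply by $p$ and let $\delta\to0$.

For the lower bound, let $P_\theta$ be the law of $V_1$ given $B_1=\theta/\sqrt s$, and let $P_V$ be its marginal law. Put $\bar P=\int P_\theta\,d\pi$ and $d=\theta^TR\theta/(2s)=O(L)$. Under $P_\theta$, the variable $\ell_0=\log(dP_\theta/dP_0)$ is $N(d,2d)$. The variable $\bar\ell=\log(dP_\theta/d\bar P)$ satisfies $\mathbb E\bar\ell_-\le\mathbb Ee^{-\bar\ell}=1$. Since $dP_V/dP_\theta\le e^{-\ell_0}+e^{-L-\bar\ell}$,
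$$\operatorname{KL}(P_\theta\|P_V)\ge\mathbb E\min(\ell_0,L+\bar\ell)-\log2\ge\min(d,L)-O(\sqrt L).$$
As $\psi(R)\ge s\int\operatorname{KL}(P_\theta\|P_V)\,d\pi$, (A.15) follows.

The integral in (A.15) equals $\min_{\mathcal A}\{sL\,\pi(\mathcal A^c)+\frac12\operatorname{tr}(R\Gamma_{\mathcal A})\}$. Insert this in (5), and minimize first over $J\preceq\mathbf I$. The optimum is $J=(\mathbf I+u\,C\circ\Gamma_{\mathcal A})^{-1}$, which gives
$$\Psi(u)=sL-n\Delta(u)+o(n). \tag{A.16}$$

(i) The function $\Delta$ is nonnegative and nonincreasing, so $\Psi(t)-\Psi(u)=o(n)$ uniformly for $t\in[u,u']$. As in (A.11), $\Psi(t)-\Psi(u)\ge(t-u)\,q_t(M_*)$, with $M_*$ evaluated at $t$. Hence $\operatorname{tr}E(R_*)=o(n)$ for $t\ge(u+u')/2$. Theorem 2 gives $\sum_ie_i(t)=o(n)$ at some such $t$. The same holds at $u'$, because the risk is nonincreasing in $u$.

Select $j$ when $\|\mathbb E(B_j\mid X,Y)\|^2\ge cn/(4s)$. Each selection error contributes at least $cn/(4s)$ to the squared estimation error. The expected number of errors is therefore $o(s)$.

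(ii) Let $h_2$ be the binary entropy function. The indicators $1\{j\in\mathcal T\}$ are independent. Applying Fano's inequality to each of them, and then the concavity of $h_2$, gives
$$I(B;Y\mid X)\ge p\,h_2(s/p)-p\,h_2(o(s)/p)\ge sL-o(sL).$$
Theorem 1 and (A.16) then give $\Delta(u)\to0$. ∎
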